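# Complete Metric Facility Location: Stronger Lower Bounds and the Price of Nonuniform Costs

Claude

*Autonomous unpublished manuscript*

In the *complete metric facility location* problem of Guha and Khuller, every point has a demand and may host a facility. With arbitrary opening costs, the best approximation factor is α = 1.463…. With equal opening costs, they proved a lower bound of 1.278. We raise this bound to 1.323, assuming the Unique Games Conjecture. We also show, unconditionally, that the natural linear program has integrality gap above 1.336.

We then determine how nonuniform the costs must be for α to emerge. Suppose that opening costs differ by a factor of at most κ. The integrality gap is α − Θ(1/κ). Under the Unique Games Conjecture and NP ⊄ BPP, so is the best factor achievable in randomized polynomial time. If the running time may also depend arbitrarily on the number of facilities in an optimal solution, the best factor is α − Θ(1/√κ), assuming randomized Gap-ETH. The algorithms work in all metrics. The constants hidden in Θ are far apart, and the exact threshold for equal costs remains open.

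## 1. INTRODUCTION

An instance of the *complete metric facility location* problem is a finite metric space $(N,c)$ in which each point $j$ has a demand $d_j>0$ and an opening cost $f_j>0$. We seek a nonempty set $S\subseteq N$ minimizing
$$\sum_{i\in S}f_i+\sum_{j\in N}d_j\,c(j,S).$$
The *spread* of the instance is $\max_i f_i/\min_i f_i$. Guha and Khuller [8, Section 6] studied spread one. With unbounded spread we can forbid any location by making it expensive, and we recover the general metric uncapacitated facility location problem.

The general problem is now settled. Let $\alpha=1.46305\ldots$ be the root of $\alpha=1+2e^{-\alpha}$. Guha and Khuller showed that $\alpha$ is a lower bound on both the integrality gap and, under a complexity assumption, the approximation factor. Li [12] obtained the factor 1.488. A rounding method of OpenAI [16], which builds on the framework of Byrka et al. (see [3]), gives $\alpha+\epsilon$. Hajiaghayi, Mahdian, and Mirrokni [9] attain $\alpha$ itself and show that the gap with $m$ facilities is $\alpha-\Theta(m^{-1/2})$.

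Less is known when facilities can be opened at clients. The hard instances for the general problem leave some clients at distance three, and a facility at another client may reduce this distance to two. The bound 1.278 in [8] concedes this reduction for free. Anand and Lee [1] showed how to charge for it in the related $k$-median problem, using hypergraphs with small edges. They obtained hardness 1.416 under the Unique Games Conjecture and a parameterized factor of 1.546.

Guha and Khuller asked whether nonuniform costs and distances could strengthen their lower bound for the general problem. We now know that they cannot. In the complete problem both help, and we measure how much the costs help.

### Outline of Results

The table gives our bounds for spread at most $\kappa$. Here *parameterized* means running time $T(k)\,n^{O_\kappa(1)}$, where $n$ is the input size and $k$ is the number of facilities in an optimal solution.

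| | Lower bound | Upper bound |
|---|---|---|
| Integrality gap | $\alpha-0.17/\kappa-O(\kappa^{-2})$ | $\alpha-1/(30000\kappa)$ |
| Polynomial time | $\alpha-0.17/\kappa-O(\kappa^{-2})$, under the Unique Games Conjecture | $\alpha-1/(30000\kappa)$, randomized |
| Parameterized | $\alpha-7/\sqrt\kappa$, under Gap-ETH | $\alpha-1/(500\sqrt\kappa)$, randomized |

For $\kappa=1$ we obtain hardness 1.323 (Subsection 3.2) and gap 1.336 (Section 5). A proof of the Unique Games Conjecture has been announced [17], but we keep the assumption explicit.

Our reduction refines that of [1]. Their $\ell$-uniform hypergraphs have covers of density $1/(\ell-1)$, rather than $1/\ell$, because some edges must be covered repeatedly. This already suffices for a bound of the form $\alpha-O(1/\kappa)$. We replace each vertex by many labeled sites, in the spirit of Feige [6], so that the intended solution covers almost every client exactly once. The loss from $\ell$ to $\ell-1$ then affects only facilities opened at clients.

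The algorithms (Section 4) rest on a dichotomy. If a client's fractional service comes from few clusters, dependent sampling serves it better than independent sampling does. If the service comes from many clusters, a sparse random set of cluster centers is likely to come close to the client.

## 2. PRELIMINARIES

We treat $\kappa\ge1$ as a fixed rational number. Demands are positive integers written in unary, which is equivalent to having coincident clients of unit demand.

The linear program (LP) minimizes $F+C$, where
$$F=\sum_i f_iy_i,\qquad C=\sum_{i,j}d_jc_{ij}x_{ij},$$
subject to $\sum_i x_{ij}=1$ and $0\le x_{ij}\le y_i\le1$.

All our lower bounds use *incidence instances*. Such an instance is given by a bipartite graph of *sites* and *clients*. Sites cost $f$ and have no demand. Clients cost $\kappa f$ and have total demand one. The metric is the shortest path distance, truncated at three.

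Two adjustments are left implicit.

- We split each client into polynomially many twins with the same neighbors. The open clients of any solution of bounded cost then carry negligible demand.
- We multiply costs and demands by a large polynomial and round all demands up to positive integers. Since distances are at most three, this changes ratios by $o(1)$.

For an integer $\ell\ge3$ and reals $\lambda,\phi>0$, define
$$\Psi(\ell,\lambda,\phi)=\min_{0\le\zeta\le\xi\le1}\frac{\phi\ell(1-\xi)+\phi\lambda(\xi-\zeta)+1+\xi^\ell+\zeta^\ell}{1+\phi}.$$
The first two terms of the numerator will pay for sites and for clients. The other terms will be the service cost.

LEMMA 2.1. (a) $\Psi(7,6/7,0.4)>1.323$ *and* $\Psi(5,1,0.46)>1.336$.

(b) *If $\lambda\ge\ell/2$, then for a suitable $\phi$,*
$$\Psi(\ell,\lambda,\phi)\ge\alpha-\frac{\alpha(\alpha-1)}{2\ell}-O(\ell^{-2}).$$

*Proof.* (a) Minimize separately over $\xi\ge0$ and $\zeta\ge0$. The numerator is at least
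$$1+\phi\ell-\phi(1-1/\ell)\big((\ell-\lambda)\xi_0+\lambda\zeta_0\big),$$
where $\xi_0^{\ell-1}=\phi(\ell-\lambda)/\ell$ and $\zeta_0^{\ell-1}=\phi\lambda/\ell$. In the first case $\xi_0<0.84$ and $\zeta_0<0.605$, so the numerator exceeds $1.853$. In the second case $\xi_0<0.7789$ and $\zeta_0<0.5508$, so it exceeds $1.9507$.

(b) Let $\alpha_\ell\in(0,\ell)$ solve $b=1+2(1-b/\ell)^\ell$, and take $\phi=2(1-\alpha_\ell/\ell)^{\ell-1}$. The function $\phi b+1+2(1-b/\ell)^\ell$ is convex on $[0,\ell]$. Its minimum is $(1+\phi)\alpha_\ell$, attained at $b=\alpha_\ell$. Since $\lambda\ge\ell/2$, the numerator of $\Psi$ is at least the average of this function at $\ell(1-\xi)$ and $\ell(1-\zeta)$. Hence $\Psi\ge\alpha_\ell$. Substituting
$$(1-b/\ell)^\ell=e^{-b}\big(1-b^2/(2\ell)+O(\ell^{-2})\big)$$
into the equation for $\alpha_\ell$ gives the stated expansion. ∎

## 3. HARDNESS RESULTS

### 3.1. *A Test with Marked Symbols*

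Fix $\ell\ge3$ and a small rational $\eta>0$. Let $\Omega=\{*,1,\dots,\ell-1\}$. We regard $*$ as a marked copy of 1, and write $\bar\omega$ for the string $\omega$ with each $*$ replaced by 1. Generate a column in $\Omega^\ell$ as follows.

1. Put $*$ in a uniformly random position.
2. With probability $(\ell-1)^{-2}$, fill all other positions with 1. Otherwise fill them independently and uniformly from $\{2,\dots,\ell-1\}$.
3. Resample each entry from its marginal distribution, independently with probability $\eta$.

An entry equals $*$ with probability $1/\ell$ and equals 1 with probability $1/(\ell(\ell-1))$. So it is uniform on $[\ell-1]$ once marks are erased. After Step 2, two given entries both lie in $\{*,1\}$ with probability $(\ell-1)^{-2}$. The erased entries are therefore pairwise independent. Step 3 preserves this and gives the column full support.

Take $R$ independent columns, and let $\omega^1,\dots,\omega^\ell\in\Omega^R$ be the rows. We use orthonormal product expansions and low-degree influences $\mathrm{Inf}_i^{\le d}$ as in [15].

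We need the following case of a theorem of Mossel [14] (see also [2]). For a pairwise independent column distribution of full support and any $\epsilon>0$, there are $d$ and $\tau>0$, independent of $R$, with this property. If a $[0,1]$-valued function has all degree-$d$ influences at most $\tau$, then the expected product of its values on the $\ell$ rows is within $\epsilon$ of the $\ell$th power of its mean.

The marks are not pairwise independent, so this theorem does not apply to functions on $\Omega^R$. We extend it to functions that read essentially one mark. Let $D_iG$ be $G$ minus its conditional expectation given $\bar\omega_i$ and all coordinates other than $i$. Call $G:\Omega^R\to[0,1]$ *tame* if $\sum_i|D_iG|\le1$ everywhere. Tameness is preserved by permuting coordinates and by averaging.

LEMMA 3.1. *For every $\epsilon>0$ there are $d$ and $\tau>0$, depending only on $\ell,\eta,\epsilon$, such that every tame $G$ with $\max_i\mathrm{Inf}_i^{\le d}(G)\le\tau$ satisfies*
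$$\Big|\mathbb E\prod_{a=1}^\ell G(\omega^a)-(\mathbb EG)^\ell\Big|\le\epsilon.$$

*Proof.* Choose an orthonormal basis on $\Omega$ consisting of functions of the erased symbol, including the constant, and one further function $\chi$. Put $\bar G=\mathbb E[G\mid\bar\omega]$. Then $\bar G$ consists of the terms of $G$ that do not use $\chi$, and $D_iG$ consists of the terms that use $\chi$ in coordinate $i$. In particular, the influences of $\bar G$ are at most those of $G$. For suitable $d$ and $\tau$, Mossel's theorem applies to $\bar G$ with error $\epsilon/2$.

Let $h_i=(D_iG)^{\le d}$, so that $\|h_i\|_2^2\le\tau$. Hypercontractivity [15, Chapter 10] gives $\|h_i\|_4\le K\|h_i\|_2$ with $K=K(\ell,d)$. By Hölder's inequality,
$$\|h_i\|_2^2=\langle h_i,D_iG\rangle\le K\|h_i\|_2\,\|D_iG\|_{4/3}.$$
As $|D_iG|\le1$, we get $\|h_i\|_2^{4/3}\le K^{4/3}\,\mathbb E|D_iG|$. By tameness,
$$\|(G-\bar G)^{\le d}\|_2^2\le\sum_i\|h_i\|_2^2\le\tau^{1/3}K^{4/3}.$$

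Let $T$ be the noise operator of Step 3. Condition on the rows after Step 2, and replace $TG$ by $T\bar G$ one factor at a time. All factors lie in $[0,1]$, so the expected product changes by at most
$$\ell\,\|T(G-\bar G)\|_2\le\ell\big(\tau^{1/3}K^{4/3}+(1-\eta)^{2d}\big)^{1/2}.$$
This is at most $\epsilon/2$ if we first take $d$ large and then $\tau$ small. ∎

### 3.2. *Hardness for Polynomial Time*

A unique game is a bipartite graph $(U,V,E)$ with a permutation of $[R]$ on each edge. A labeling satisfies an edge if the permutation matches the labels of its ends. The Unique Games Conjecture says that for each $\delta>0$ and a suitable constant $R$, it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$. We may assume that the vertices of $V$ have equal degrees [10].

THEOREM 3.2. *Assume the Unique Games Conjecture. For all $\ell\ge3$, $\phi>0$ and $\epsilon>0$, it is NP-hard to approximate the problem with spread $\kappa$ within $\Psi(\ell,\kappa(1-1/\ell),\phi)-\epsilon$.*

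*Proof.* We construct an incidence instance. A *cloud* is a pair $(v,x)\in V\times[\ell-1]^R$. It contains a site $(v,x,i)$ for each $i$ with $x_i=1$. Let $Q$ be the number of clouds, and set $f=\phi(\ell-1)/Q$.

Clients are the outcomes of the following experiment, with their probabilities as demands. Pick the endpoint $u\in U$ of a random edge, and then $\ell$ independent random edges $uv_1,\dots,uv_\ell$. Draw $\omega^1,\dots,\omega^\ell$ as above, with columns indexed by the labels of $u$. Reindex $\omega^a$ by the labels of $v_a$, using the permutation on $uv_a$. The client is adjacent to the sites $(v_a,\bar\omega^a,i)$ with $\omega^a_i=*$. Its neighbors thus lie in $\ell$ clouds, each of which is uniformly distributed.

*Completeness.* Let $L$ be a labeling of value at least $1-\delta$. Open all sites of the form $(v,x,L(v))$. There are $Q/(\ell-1)$ of them, of total cost $\phi$. A client is at distance one if its $\ell$ edges are satisfied and the mark in column $L(u)$ is not resampled. The total cost is at most $\phi+1+2(\ell\delta+\eta)$.

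*Soundness.* Suppose that the game has value at most $\delta$. Consider a solution of bounded cost that opens $A$ sites and $B$ clients. Define two Boolean functions on $\Omega^R$ for each $v$.

- $G_v(\omega)=1$ if the cloud $(v,\bar\omega)$ contains no open site, or if it contains exactly one, say $(v,\bar\omega,i)$, and $\omega_i\ne *$.
- $G'_v(\omega)=1$ if $G_v(\omega)=1$ and $(v,\bar\omega)$ is not a cloud of any open client.

Given $\bar\omega$, each function reads at most one mark, so both are tame. Let $\xi$ and $\zeta$ be their respective means over $v$ and $\omega$.

An entry in $\{*,1\}$ is marked with probability $1-1/\ell$. Also $2(1-1/\ell)\ge1$, which accounts for clouds with several open sites. Hence
$$1-\xi\le(1-1/\ell)A/Q,\qquad 0\le\xi-\zeta\le\ell B/Q.$$
The opening cost is therefore at least
$$\phi\ell(1-\xi)+\phi\kappa(1-1/\ell)(\xi-\zeta).\tag{1}$$

The only points at distance two from a client are clients that share a site with it. So a client that is not itself open pays at least
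$$1+\prod_aG_{v_a}(\omega^a)+\prod_aG'_{v_a}(\omega^a).$$
Let $G_u$ be the average of the reindexed functions $G_v$ over the edges at $u$. It is tame. Conditional on $u$, the first product has expectation $\mathbb E\prod_aG_u(\omega^a)$.

Suppose that $\mathrm{Inf}_i^{\le d}(G_u)>\tau$. By convexity, at least a $\tau/2$ fraction of the edges $uv$ carry $i$ to a coordinate of influence at least $\tau/2$ in $G_v$. Each $G_v$ has at most $2d/\tau$ such coordinates. Label $u$ by $i$, and label each $v$ by a random such coordinate. Since the value of the game is at most $\delta$, these vertices $u$ have total probability at most $4d\delta/\tau^2$.

Apply Lemma 3.1 with error $\epsilon'$ to the other vertices $u$, and then Jensen's inequality. The first product has expectation at least $\xi^\ell-\epsilon'-4d\delta/\tau^2$. The same argument gives $\zeta^\ell-\epsilon'-4d\delta/\tau^2$ for the second. Add (1), and choose first $\eta$ and $\epsilon'$, and then $\delta$, small enough. ∎

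COROLLARY 3.3. *Under the Unique Games Conjecture, it is NP-hard to achieve factor $1.323$ for equal opening costs, or factor $\alpha-0.17/\kappa-O(\kappa^{-2})$ for spread $\kappa$.*

*Proof.* The first claim follows from Lemma 2.1(a). For $\kappa\ge3$, take $\ell=\lfloor2\kappa\rfloor-2$. Then $2\kappa\ge\ell+2\ge\ell^2/(\ell-1)$, so $\kappa(1-1/\ell)\ge\ell/2$. Apply Lemma 2.1(b), noting that $\alpha(\alpha-1)/4<0.17$. ∎

### 3.3. *Hardness with Few Facilities*

A label cover instance is a bipartite graph $(U,V,E)$ with a map $\pi_{uv}$ from the labels of $u$ to the labels of $v$ on each edge. Manurangsi [13] proved the following under Gap-ETH. Fix $\ell\ge2$ and $\delta>0$, and consider biregular instances with $|U|=k$ in which each $v\in V$ has degree $\ell$. No algorithm with running time $T(k)n^{O(1)}$ distinguishes these two cases:

- Some labeling of $U$ makes all $\ell$ projected labels agree at every $v$.
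- For every labeling of $U$, at most a $\delta$ fraction of $V$ receives two equal projected labels.

For randomized algorithms one assumes the randomized form of Gap-ETH.

THEOREM 3.4. *Under Gap-ETH, no parameterized algorithm achieves factor $\alpha-7/\sqrt\kappa$ for spread $\kappa$.*

*Proof.* We may assume $\kappa\ge200$, since otherwise the factor is below one. Let $\phi=\alpha-1$. Let $\ell$ be the largest power of two with $\ell^2\le\kappa\phi/2$, so that $\ell>0.24\sqrt\kappa$.

Following [6], create a site $(u,\sigma)$ of cost $f=\phi/k$ for each label $\sigma$ of each $u$. Create a client $(v,h)$ for each $h$ in a polynomial-size $K$-wise independent family of maps from the labels of $v$ to its $\ell$ neighbors. Demands correspond to a uniform $v$ and a uniform $h$. Join $(v,h)$ to $(u,\sigma)$ if $h(\pi_{uv}(\sigma))=u$. The optimum is at most $3+f$, so an optimal solution opens $O(k)$ facilities.

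In the first case, the labeling gives a solution of cost $1+\phi=\alpha$.

In the second case, note first that opening clients does not help. An open client saves at most one unit per unit of demand, and only for clients that share a vertex of $U$ with it. These have total demand at most $\ell^2/k\le\kappa f/2$. We may therefore discard the open clients and charge three to every client with no adjacent open site.

Suppose that $bk$ sites are open. We may assume $b\le5$, as otherwise the cost exceeds $\alpha^2$. Let $s_v$ count the open sites at neighbors of $v$. Its average is $b\ell$, so at most a $5\ell/K$ fraction of $V$ has $s_v>K$.

Say that $v$ has a *collision* if open sites at two different neighbors project to the same label. Labeling each $u$ by a random open site shows that at most a $K^2\delta$ fraction of $V$ has both $s_v\le K$ and a collision. At every remaining $v$, at least a $(1-1/\ell)^{s_v}$ fraction of the clients is uncovered.

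Put $b'=b\ell/(\ell-1)$. By convexity, and up to an error of $10\ell/K+2K^2\delta$, the cost is at least
$$\phi b+1+2(1-1/\ell)^{b\ell}\ge(1-1/\ell)(\phi b'+1+2e^{-b'})\ge(1-1/\ell)\alpha^2.$$
The last step holds because the second factor is minimized at $b'=\alpha$. Take $K$ large and then $\delta$ small. The ratio between the two cases approaches $\alpha-\alpha/\ell>\alpha-7/\sqrt\kappa$. ∎

## 4. IMPROVED APPROXIMATION ALGORITHMS

### 4.1. *Background*

Put $t=\alpha-1=2e^{-\alpha}$ and $\beta=1+2/e$. We use the following result of [9, Theorem 4.1], which is based on [16], with the opening costs multiplied by $s$. Given a fractional solution of costs $F,C$ and a rational $s>0$, one can find in polynomial time a set $S_0$ whose opening and service costs satisfy
$$sF_0+C_0\le sF+\beta C.\tag{2}$$

We analyze a client through its distance profile, as in [12]. Let $M(z)$ be the fraction of its assignment that lies within distance $z$. Its fractional service cost per unit of demand is $\int_0^\infty(1-M(z))\,dz$.

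LEMMA 4.1. *Let $Y$ and $Z$ be independent nonnegative random variables. Suppose that $\Pr[Y>z]\le H(M(z))$ for a nonincreasing $H:[0,1]\to[0,1]$. Then*
$$\mathbb E\min(Y,Z)\le\int_0^\infty\big(H(M(z))-H(1)\big)\,dz+H(1)\,\mathbb EZ.$$

*Proof.* Integrate $H(M(z))\Pr[Z>z]\le H(M(z))-H(1)+H(1)\Pr[Z>z]$. ∎

We also need, for $p\in[0,1]$ and $\nu\ge0$,
$$\tfrac12\big(1+(1-p)^\nu\big)\le\max\{e^{-0.475p\nu},\,0.91\}.\tag{3}$$
To see this, put $y=p\nu$. If $y\le0.2$, use $(1+e^{-y})/2\le e^{-y/2+y^2/8}$. Otherwise use $(1+e^{-0.2})/2<0.91$.

### 4.2. *The Algorithm*

The main subroutine modifies the clustered rounding of Chudak and Shmoys [4]. It keeps forming clusters from whatever mass is left, and it occasionally opens their centers.

CLUSTER ROUNDING $(y,p)$.

1. Place mass $\alpha y_i$ at each point $i$.
2. While at least one unit of mass remains, find a ball of least radius, centered at any point, that contains a unit of the remaining mass. Remove one such unit and call it a *cluster*. It inherits the center and radius of the ball.
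3. Treat the leftover mass as one more cluster, with no center.
4. Independently in each cluster, open at most one point, choosing each with probability equal to its mass in the cluster.
5. Independently open each center with probability $p$.

This subroutine does well on clients whose fractional distances are nearly equal. We balance it against a solution that does well when they are unequal. A similar balance appears in [3]. The augmentation below is a randomized form of the greedy step of [8], as in [9].

FINAL ALGORITHM. Let $w_0=0.0003/\kappa$, $w_2=0.01$ and $w_1=1-w_0-w_2$.

Step 1. Solve the LP. Compute $S_0$ from (2) with $s=(w_0+w_1)/(w_0+w_1e^{-t})$.

Step 2. Form $S_1$ by adding each point $i$ to $S_0$ independently with probability $1-e^{-ty_i}$.

Step 3. Let $S_2$ be the output of CLUSTER ROUNDING $(y,(12\kappa)^{-2})$.

Step 4. Return the cheapest of $S_0,S_1,S_2$.

### 4.3. *Proof of Approximation Factor*

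THEOREM 4.2. *On instances of spread at most $\kappa$, the expected cost of* FINAL ALGORITHM *is at most $\alpha-1/(30000\kappa)$ times the LP optimum.*

*Proof.* Define
$$\Delta(q)=1-q+qe^{-t}-e^{-tq},\qquad X(q)=\begin{cases}e^{-\alpha q}-1+\alpha q,&q<0.9,\\0,&q\ge0.9.\end{cases}$$
For a function $\psi$, write $\langle\psi\rangle=\sum_jd_j\int_0^\infty\psi(M_j(z))\,dz$. Thus $\langle1-q\rangle=C$.

*The solution $S_1$.* Apply Lemma 4.1 with $H(q)=e^{-tq}$ and $Z=c(j,S_0)$. Since $H(q)-H(1)=(1-e^{-t})(1-q)-\Delta(q)$, we obtain
$$\mathbb E\,\mathrm{cost}(S_1)\le F_0+tF+e^{-t}C_0+(1-e^{-t})C-\langle\Delta\rangle.\tag{4}$$

*The solution $S_2$.* There are at most $\alpha\sum_iy_i$ centers. The expected opening cost is therefore at most $\alpha(1+\kappa p)F$.

Fix a client $j$, and let $\rho$ be the least $z$ with $M(z)\ge0.9$. Thus $\rho=\int_0^\infty\mathbf 1[M(z)<0.9]\,dz$. The ball $B(j,\rho)$ initially has mass at least $0.9\alpha$. Cluster radii are nondecreasing. Once all clusters of radius at most $\rho$ have been removed, less than one unit remains in this ball. These clusters therefore hold more than $m=0.3167$ of its mass. Let $\nu\ge1$ be the number of them that meet the ball.

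Let $Y$ be the distance from $j$ to the points opened in line 4. If the clusters hold masses $a_1,a_2,\dots$ within distance $z$ of $j$, then
$$\Pr[Y>z]=\prod_r(1-a_r)\le\exp\Big(-\sum_ra_r-\tfrac12\sum_ra_r^2\Big).$$
We have $\sum_ra_r\ge\alpha M(z)$. For $z\ge\rho$ we also have $\sum_ra_r^2\ge m^2/\nu$. Set $\theta=e^{-m^2/(2\nu)}$. We may take $H(q)=e^{-\alpha q}$ for $q<0.9$, and $H(q)=\theta e^{-\alpha q}$ for $q\ge0.9$.

Each of the $\nu$ clusters has its center within $2\rho$ of $j$, and it opens a point within $3\rho$ of $j$. Let $Z=2\rho$ if line 5 opens one of these centers, and $Z=3\rho$ otherwise. Then $j$ pays at most $\min(Y,Z)$, and $Z$ is independent of $Y$. By Lemma 4.1 its expected cost is at most $\int A(M(z))\,dz$, where
$$A(q)=\begin{cases}e^{-\alpha q}+t\,\theta\,\dfrac{1+(1-p)^\nu}{2},&q<0.9,\\[4pt] e^{-\alpha q}-e^{-\alpha},&q\ge0.9.\end{cases}$$

For every $\nu$, the arithmetic–geometric mean inequality gives
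$$\frac{m^2}{2\nu}+0.475\,p\nu\ge0.308\sqrt p.$$
Since $\sqrt p\le1/12$, inequality (3) yields $\theta(1+(1-p)^\nu)/2\le1-0.3\sqrt p$. Put $\delta=0.3t\sqrt p>0.01157/\kappa$. For $q<0.9$ we get $A(q)\le\alpha(1-q)+X(q)-\delta$. For $q\ge0.9$ we have $A(q)\le1-q$. Hence
$$\mathbb E\,\mathrm{cost}(S_2)\le\alpha\Big(1+\frac1{144\kappa}\Big)F+(\alpha-\delta)C+\langle X\rangle.\tag{5}$$

*Combining the bounds.* On $[0,0.9)$ the function $X$ is convex, $\Delta$ is concave, and both vanish at zero. At the right endpoint their limits satisfy $X<0.59$ and $\Delta>0.007$. Also $\Delta\ge0$ on $[0,1]$. It follows that $w_2X\le w_1\Delta$ everywhere.

Average the costs of $S_0,S_1,S_2$ with weights $w_0,w_1,w_2$. By the choice of $s$, the terms in $F_0$ and $C_0$ form a multiple of the left side of (2). Use (2), (4), (5) and the identity $1-e^{-t}+\beta e^{-t}=\alpha$. The average is at most
$$\Big(\alpha-w_0t+\frac{w_2\alpha}{144\kappa}\Big)F+\big(\alpha+w_0(\beta-\alpha)-w_2\delta\big)C.$$
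The first coefficient is below $\alpha-3.7\cdot10^{-5}/\kappa$. Since $\beta-\alpha<0.273$, the second is below $\alpha-3.38\cdot10^{-5}/\kappa$. Both are strictly below the claimed factor, which leaves room to replace all irrational parameters by rational approximations. ∎

### 4.4. *Few Facilities*

When $k$ is a parameter, one client can act as a nearby facility for about $\sqrt\kappa$ clusters at once. We will sample the facilities of those clusters jointly.

THEOREM 4.3. *Suppose that the spread is at most $\kappa$ and that some optimal solution opens at most $k$ facilities. A randomized algorithm with running time $T(k,\kappa)\,n^{O(\sqrt\kappa)}$ achieves factor $\alpha-1/(500\sqrt\kappa)$ with probability at least $1/2$.*

*Proof.* Let $g=\lceil10\sqrt\kappa\rceil$. Let $\epsilon$ be the reciprocal of a sufficiently large constant multiple of $g$. To *guess* something means to try all possibilities. We return the cheapest solution found.

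*Anchors.* We begin as in [5]. Replace the demands by a weighted coreset of $m=\mathrm{poly}(k,\log n,1/\epsilon)$ points [7]. With probability at least $0.9$, it preserves within $1\pm\epsilon$ the service cost of every set of at most $3k$ facilities. All points remain available as facilities.

Let $o_1,\dots,o_k$ be the optimal facilities that serve coreset clients, guessing a smaller $k$ if necessary. For each index $i$, guess the client $v_i$ of $o_i$ that is nearest to $o_i$, and the largest demand $d^{(i)}$ among its clients. Guess $r_i$, the distance $c(v_i,o_i)$ rounded up to a multiple of $\epsilon\,\mathrm{LP}/(kmd^{(i)})$. Here LP denotes the optimal value of the relaxation in Section 2. There are $\mathrm{poly}(k,m,1/\epsilon)$ choices per index.

The *candidates* for $i$ are the points within $r_i$ of $v_i$. Every solution below opens a candidate for each index. So client $j$ always pays at most
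$$u_j=\min_i\big(c(j,v_i)+r_i\big).$$
By the triangle inequality, $W=\sum_jd_ju_j=O(\mathrm{OPT})$.

*Removing conflicts.* Let $P_i$ consist of the pairs $(j,\max(a,r_i))$, where $j$ is a client and $a\in\{\epsilon u_j,2\epsilon u_j,\dots,u_j\}$. Give each pair of client $j$ the weight $d_ju_j$. If $o_i$ serves $j$, the least choice of $a$ with $a\ge c(j,o_i)$ gives the *true* pair of $j$. Pairs $(j,a)$ and $(j',a')$ in $P_i$ *conflict* if $c(j,j')>a+a'$. Two true pairs never conflict.

We prune $P_i$ by the container method of Kleitman and Winston [11]. While some true pair conflicts with pairs of total weight above $\epsilon W/k$, guess it and delete those pairs. The initial weight is at most $W/\epsilon$, so this takes at most $k/\epsilon^2$ guesses. Then delete every pair that still conflicts with weight above $\epsilon W/k$. All true pairs survive. Altogether the number of guess sequences is $(\log n)^{O_{k,\epsilon}(1)}=O_{k,\epsilon}(n)$.

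*A relaxation.* For each set $I$ of at most $g$ indices, take a probability distribution on tuples of candidates, one for each $i\in I$. For each tuple and each client $j$, allow the probability of the tuple to be divided, wholly or partly, among assignments $(i,a)$. An assignment is allowed if $i\in I$, $(j,a)\in P_i$, and the candidate for $i$ is within distance $a$ of $j$. We require that:

- the total amount $\mu_{jia}$ given to $(i,a)$ is the same for all $I\ni i$;
- the expected opening cost $F_i$ of the candidate for $i$ is the same for all $I\ni i$;
- $\sum_{i,a}\mu_{jia}=1$ for every $j$.

Minimize $F+C$, where now $F=\sum_iF_i$ and $C=\sum_{j,i,a}d_j\,a\,\mu_{jia}$. This is a linear program of size $O_{k,\epsilon}(n^{O(g)})$. The true pairs show that its value is at most $(1+O(\epsilon))\mathrm{OPT}$.

*Rounding.* A *group* consists of $g$ indices, a client $j'$ called its *leader*, and a pair $(j',a_i)\in P_i$ for each of its indices. Its radius is $\max_ia_i$. Repeatedly choose a group of least radius among the unused indices, until none exists. The groups and the remaining single indices are called *pieces*.

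Independently for each piece, open a tuple drawn from its distribution. Call the result $S_0$. To obtain $S_1$, open a second independent tuple in each piece with probability $t$, and open each leader with probability $p=1/(4g^2)$. All these choices are independent. The expected opening cost of $S_0$ is $F$. There are at most $k/g$ leaders, each costing at most $\kappa F/k$. So the expected opening cost of $S_1$ is at most
$$(\alpha+\kappa p/g)F\le(\alpha+0.0025/g)F.$$

*Service costs.* Some clients have a pair that conflicts with the leader's pair in some $P_i$. These clients pay at most $\epsilon W$ in total. Fix any other client $j$, and put $M(z)=\sum_{i,\,a\le z}\mu_{jia}$. Define
$$h=\int_0^\infty\mathbf 1[M(z)=0]\,dz,\qquad\rho=\int_0^\infty\mathbf 1[M(z)<\tfrac12]\,dz.$$
Some index $i$ has a candidate within $h$ of $j$ and has $r_i\le h$. Thus $j$ always pays at most $3h$.

Suppose that a piece carries mass $x$ of the assignments of $j$ with $a\le z$. It opens nothing within $z$ of $j$ with probability at most $1-x$ in $S_0$. In $S_1$ the probability is at most
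$$(1-x)(1-tx)\le e^{-\alpha x-x^2/2}.$$
For $S_0$, apply Lemma 4.1 with $H(q)=e^{-q}$ and $Z=3h$. The resulting integrand is $\beta$ at $q=0$, and at most $1-q$ elsewhere. So the service factor of $S_0$ is at most $\beta$.

For $S_1$, consider the indices that carry assignments of $j$ with $a\le\rho$. Fewer than $g$ of them lie outside groups of radius at most $\rho$, since otherwise $j$ could have led another such group. Suppose that the rest meet $\nu$ groups. Mass at least $1/2$ then lies in at most $\nu+g$ pieces. We may take $H(q)=e^{-\alpha q}$ for $q<1/2$, and $H(q)=\theta e^{-\alpha q}$ for $q\ge1/2$, where
$$\theta=e^{-1/(8(\nu+g))}.$$

Since $j$ has no conflict with them, the $\nu$ leaders are within $2\rho$ of $j$. Let $Z=2\rho$ if one of them is opened as a leader, and $Z=3h$ otherwise. The integrand given by Lemma 4.1 is bounded as follows.

- For $q\ge1/2$, it is at most $e^{-\alpha q}-e^{-\alpha}\le1-q$.
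- For $0<q<1/2$, it is at most $e^{-\alpha q}+e^{-\alpha}\le1.43(1-q)$. By convexity, it suffices to check the last inequality at the two endpoints.
- For $q=0$, it equals $1+t\theta(1+(1-p)^\nu)/2$.

In the last case,
$$\frac1{8(\nu+g)}+0.475p\nu\ge2\sqrt{0.475p/8}-0.475pg>\frac{0.12}{g}.$$
By (3) and $g\ge10$, the integrand is then at most $\alpha-0.05/g$. This number also exceeds $1.43$, so it bounds the service factor of $S_1$.

Average $S_0$ and $S_1$ with weights $0.07/g$ and $1-0.07/g$. Both the opening factor and the service factor are at most $\alpha-0.029/g$. Since $g\le11\sqrt\kappa$, this is at most $\alpha-1/(380\sqrt\kappa)$. Repeating the rounding $O(1/\epsilon)$ times and applying Markov's inequality gives the theorem when $\epsilon$ is small enough. ∎

## 5. GAP BETWEEN FRACTIONAL AND INTEGRAL SOLUTIONS

We use the set system of [8, Section 5], now allowing facilities at the clients. The accounting for these facilities follows [1], where a corresponding gap for $k$-median was anticipated.

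THEOREM 5.1. *For all $\ell\ge3$ and $\phi>0$, the integrality gap for spread $\kappa$ is at least $\Psi(\ell,\kappa,\phi)$. In particular, it exceeds $1.336$ for equal costs, and it is at least $\alpha-0.17/\kappa-O(\kappa^{-2})$ in general.*

*Proof.* Take $n$ sites of cost $f=\phi\ell/n$. Create one client for each $\ell$-subset of the sites, adjacent to its members, and give all clients equal demand. Opening each site to the extent $1/\ell$ gives a fractional solution of cost $\phi+1$.

Consider an integral solution of bounded cost. Let $\xi$ be the fraction of sites that are closed. Let $\zeta$ be the fraction that are closed and not adjacent to an open client. At least $n(\xi-\zeta)/\ell$ clients are open, so the opening cost is at least $\phi\ell(1-\xi)+\phi\kappa(\xi-\zeta)$.

As $n$ grows, a $\xi^\ell-o(1)$ fraction of the demand is at distance at least two from the open facilities, and a $\zeta^\ell-o(1)$ fraction is at distance three. The service cost is therefore at least $1+\xi^\ell+\zeta^\ell-o(1)$. This proves the first claim. The others follow from Lemma 2.1, with $\ell=\lfloor2\kappa\rfloor$ in part (b). ∎

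Theorems 4.2 and 5.1 show that the gap is $\alpha-\Theta(1/\kappa)$. We have not determined the leading constant. For $\kappa=1$ our polynomial-time algorithm improves on $\alpha$ only slightly, and most of the interval between 1.323 and $\alpha$ remains open.
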